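\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\biboptions{authoryear}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{col}{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{rem}{Remark}

\begin{document}

\begin{frontmatter}

\title{Sharp Stochastic Separation Theorems for Algebraic Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A corrector of an Artificial Intelligence system has to separate a set of errors from a much larger set of correctly processed samples. For linear correctors, the larger set may be exponential in the data dimension $n$. Gorban and Tyukin conjectured that for nonlinear classifiers the VC dimension takes over the role of $n$. We prove a sharp form of this conjecture for algebraic classifiers. If the polynomials of degree at most $d$ have VC dimension $D+1$, then the number of random errors that one such polynomial can separate from $M\gg D$ random points has a sharp threshold at $D/(2\ln(M/D))$. For each $d\geq3$ this holds for all subexponential $M$ for the ball, the sphere, the Gaussian distribution and bounded product distributions. In a smaller range of $M$ it holds for all log-concave distributions. For $d\geq5$, on the sphere and on the Boolean cube, it holds with the same constant for exponentially large samples; if the degree grows, the range on the cube includes $M=2^{\gamma n}$ for every $\gamma<1$. When $M$ is superpolynomial in $D$, the threshold is attained in one shot by Fisher's discriminant in the feature space.
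\end{abstract}

\end{frontmatter}

\section{Introduction}

An Artificial Intelligence (AI) system can be repaired without re-training if a simple classifier recognises the inputs on which it has failed and stays silent on the others. \cite{GT2017} showed that a linear discriminant does this for one error and exponentially many correct samples in $\Real^n$. A working system, however, accumulates errors, and one hyperplane can absorb only a few of them. This leads to richer families of classifiers. In their conclusion, Gorban and Tyukin named algebraic classifiers among such families and predicted that the Vapnik--Chervonenkis (VC) dimension would replace $n$ in the separation theorems.

The linear theory has since been extended to broad classes of distributions \citep{GGGMT2018,GGT2021,GGMT2026}. There are also sufficient conditions for the separation of several points at once \citep{TGGP2019} and of one point by a kernel classifier \citep{TGGG2019}. For Gaussian data the exact answer is known: a hyperplane separates about $n/(2\ln(M/n))$ random points from $M\gg n$ others. This was predicted by the replica calculation of \cite{Gardner1988} and proved by \cite{DT2009}. Universality results for such thresholds \citep{BLM2015,OT2018,Gerace2024} assume independent coordinates or nearly Gaussian projections, and concern samples not much larger than the dimension.

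Much less is known about polynomials. \cite{Cover1965} found their capacity for balanced random labels, and \cite{BV2019} counted polynomial threshold functions. When errors are rare, the restricted isometry estimates of \cite{ALPT2011} and \cite{GLPT2017} can be applied to the $D$ polynomial features. For Gaussian data and degree $d$ they give separation of order $D/\ln^{d}(M/D)$ errors. We know of no earlier result that gives the right order in this regime, or the constant.

In this work we prove the following law: {\em $k$ random errors can be separated from $M\gg D$ random points by an algebraic classifier of VC dimension $D+1$ if $2k\ln(M/D)<(1-\varepsilon)D$, and cannot if $2k\ln(M/D)>(1+\varepsilon)D$.} This is the Gaussian linear law with $n$ replaced by $D$. Theorem~\ref{th:general} establishes it for general linear families of classifiers under two conditions on their kernel. Theorems~\ref{th:product} and~\ref{th:logconcave} verify these conditions for polynomials. Theorem~\ref{th:exp} extends the law to exponentially large samples and growing degrees.

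The main difficulty is the impossibility statement. It has to exclude all polynomials, including those such as $-P^2$ whose values are far from Gaussian. We construct a probability density that has almost the same moments as the errors and is spread widely enough to be seen by $M$ random points. It is a product with one factor for each error, in the spirit of Riesz products and of the stochastic localisation of \cite{Eldan2013}. Deciding membership in a random convex hull through the measures of half-spaces goes back to \cite{DFM1992}. For exponential samples we truncate a second moment as \cite{Talagrand2000} did for $p$-spin glasses.

\section{Preliminaries}

\subsection{Notation}

We write $(x,y)$, $|x|$ and $|x|_1$ for the inner product, the Euclidean norm and the $\ell_1$ norm, and $t_+=\max(t,0)$. The unit ball and sphere in $\Real^n$ are $\mathbb{B}_n$ and $\mathbb{S}^{n-1}$. The Boolean cube is $\{\pm n^{-1/2}\}^n$. The data distribution is $\mu$, and $\|f\|_p$ is the norm in $L^p(\mu)$. Under $\E$ and $\Prob$, the points $x,x',y$ are independent with law $\mu$ unless they are declared fixed.

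All objects may depend on $n\to\infty$, and ``w.h.p.'' means with probability tending to $1$. Inequalities are asserted for large $n$. Positive constants $C,c$ may depend on fixed parameters and may change from line to line.

\subsection{Separability of Two Sets}

Let $\F\subset L^2(\mu)$ be a linear space of functions with an orthonormal basis $1,\psi_1,\dots,\psi_D$. The classifiers $\{f>0\}$, $f\in\F$, have VC dimension $D+1$. For {\em algebraic classifiers of degree $d$}, $\F$ consists of the polynomials of degree at most $d$ on the support of $\mu$. Put
\[
\psi=(\psi_1,\dots,\psi_D),\qquad \Psi=(1,\psi),\qquad K(x,y)=(\psi(x),\psi(y)),\qquad B_p=\sup_{0\ne f\in\F}\|f\|_p/\|f\|_2 .
\]
Orthonormality gives
\begin{equation}\label{eq:kernel}
\E_yK(x,y)=0,\quad \E_yK(x,y)K(x',y)=K(x,x'),\quad \E K(x,x)=D,\quad 1+K(x,x)=\max_{0\neq f\in\F}\frac{f(x)^2}{\|f\|_2^2}.
\end{equation}
For $p\geq2$, by the definition of $B_p$ and Minkowski's inequality,
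\begin{equation}\label{eq:Kmoments}
\|K(x,\cdot)\|_p\leq B_p\sqrt{K(x,x)},\qquad (\E|K(x,y)|^p)^{1/p}\leq B_p^2\sqrt D .
\end{equation}

\begin{definition}
Finite sets $Y$ and $X$ are {\em separable} by $\F$ if $\min_Yf>\max_Xf$ for some $f\in\F$.
\end{definition}

\begin{prop}\label{prop:hull}
$Y$ and $X$ are separable by $\F$ if and only if the convex hulls of $\psi(Y)$ and $\psi(X)$ are disjoint.
\end{prop}
This is the separation theorem for two convex compacts in $\Real^D$.

From now on, the {\em errors} $Y=\{y_1,\dots,y_k\}$ and the {\em correct samples} $X=\{x_1,\dots,x_M\}$ are i.i.d.\ points with law $\mu$. We assume $M/D\to\infty$ and put
\[
L=\ln(M/D),\qquad k_*=\frac{D}{2L}.
\]

\begin{definition}
The {\em separation law} holds if, for each fixed $0<\varepsilon<1$, the sets $Y$ and $X$ are w.h.p.\ separable when $k\leq(1-\varepsilon)k_*$, and are w.h.p.\ not separable when $k\geq(1+\varepsilon)k_*$.
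\end{definition}

Removing points preserves separability. In the proofs we therefore take $k=\lfloor(1-\varepsilon)k_*\rfloor$ in the first case and $k=\lceil(1+\varepsilon)k_*\rceil$ in the second. The features $\psi$ are centred and whitened, so Fisher's discriminant for the errors is, up to a positive factor,
\begin{equation}\label{eq:Fisher}
h(x)=\frac1D\sum_{i=1}^kK(x,y_i).
\end{equation}

\section{Main Results}

\subsection{General Families of Classifiers}

We begin with an arbitrary space $\F$. The first condition below limits the tails of its functions. The second says that the sample lies in a thin spherical layer of the feature space.

\begin{theorem}\label{th:general}
Let $\beta\geq3/2$ be fixed, $L\to\infty$ and $L=o(D^{1/(2\beta)})$. Assume that
\begin{itemize}
\item[{\rm(A)}] $B_p\leq Cp^\beta$ for all $p\geq2$, and $\E K(x,y)^3\leq CD^{2-1/\beta}$;
\item[{\rm(B)}] $M\,\Prob(|K(x,x)/D-1|>\delta)\to0$ for each fixed $\delta>0$.
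\end{itemize}
Then the separation law holds. If also $L/\ln D\to\infty$ and $k\leq(1-\varepsilon)k_*$, then w.h.p.\ $\min_Yh\geq\max_Xh+\delta$ with some $\delta=\delta(\varepsilon)>0$.
\end{theorem}

For $\beta\geq2$ the second part of (A) follows from the first by (\ref{eq:Kmoments}).

Condition (A) gives $\E\exp(c|f/\sqrt D|^{1/\beta})\leq C$ for all $f\in\F$ with $\|f\|_2^2\leq2D$. Where $|f|\leq2D$, we have $L|f|/D\leq2LD^{-1/(2\beta)}|f/\sqrt D|^{1/\beta}$. Hence, for such $f$ and each fixed $A>0$,
\begin{equation}\label{eq:expmoment}
\E\left[e^{AL|f|/D}\one_{\{|f|\leq2D\}}\right]\leq C .
\end{equation}

The first lemma says that a linear relation between sample points must involve many of them. It is a form of the restricted isometry estimate of \cite{GLPT2017}. We include a proof by their halving argument.

\begin{lemma}\label{lem:spread}
Under the assumptions of Theorem~\ref{th:general}, let $z_1,\dots,z_N$ be i.i.d.\ with law $\mu$, $M\leq N\leq2M$. Then w.h.p.\ every $u\in\Real^N$ with $\sum_ju_j\psi(z_j)=0$ satisfies $|u|\leq CL^\beta D^{-1/2}|u|_1$.
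\end{lemma}

\begin{proof}
Let $m$ be the largest power of two not exceeding $c_0D/L^{2\beta}$, where $c_0$ is a small constant. Then $m/N\to0$ and $\ln(eN/m)\leq2L$. Call a vector $s$-sparse if it has at most $s$ nonzero coordinates. Let $A$ be the maximum of $|\sum u_j\psi(z_j)|$ over $m$-sparse $u$ with $|u|\leq1$. Let $Q(s,t)=Q(t,s)$ be the maximum of $\sum u_iv_jK(z_i,z_j)$ over $s$-sparse $u$ and $t$-sparse $v$ with disjoint supports and $|u|,|v|\leq1$.

For $1\leq t\leq m$ and each set $S$ of at most $t$ indices, fix a $(t/N)$-net of the unit ball of $\Real^S$ with at most $(3N/t)^t$ points. For a given $t$ there are at most $(eN/t)^{3t}$ net points in all. For a net point $u'\in\Real^S$, the function $f=\sum u'_iK(z_i,\cdot)$ is independent of the $z_j$ with $j\notin S$. By (A) and Markov's inequality,
\[
\mu(|f|>\lambda_t\|f\|_2)\leq(t/eN)^{10},\qquad\text{where }\lambda_t=C\ln^\beta(eN/t).
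\]
The probability that more than $t/2$ of these $z_j$ fall into this set is at most $(eN/t)^t(t/eN)^{5t}$. The sum over all net points and all $t$ is at most $\sum_{t\leq m}(t/eN)^t\to0$. So w.h.p.\ this happens for no net point.

Let $s\leq t\leq m$, and let $u,v$ attain $Q(s,t)$. Replace $u$ by the nearest point of the net for its support. The corresponding $f$ has $\|f\|_2\leq A$. Splitting $v$ according to whether $|f(z_j)|>\lambda_t\|f\|_2$, we get
\[
(1-t/N)\,Q(s,t)\leq Q(s,\lfloor t/2\rfloor)+A\lambda_t\sqrt t .
\]
Two applications of this inequality lead from $Q(t,t)$ to $Q(t/2,t/2)$, and $Q(1,0)=0$. Summation over the powers of two $t\leq m$ gives
\[
Q(m,m)\leq CA\sqrt m\,\ln^\beta(eN/m)\leq C\sqrt{c_0}\,A\sqrt D,
\]
with $C$ independent of $c_0$.

For an $m$-sparse $u$, averaging over all splittings of its support into two parts gives $|\sum_{i\neq j}u_iu_jK(z_i,z_j)|\leq2Q(m,m)|u|^2$. By (B), w.h.p.\ all $K(z_j,z_j)$ lie in $[3D/4,5D/4]$. Thus $A^2\leq 5D/4+2Q(m,m)$. For small $c_0$ it follows that $A\leq2\sqrt D$ and $Q(m,m)\leq D/4$. Therefore $|\sum u_j\psi(z_j)|\geq\sqrt D\,|u|/2$ for all $m$-sparse $u$.

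Now let $\sum u_j\psi(z_j)=0$. Split $u$ into blocks $u^0,u^1,\dots$ of $m$ coordinates, in decreasing order of magnitude. Then $\sum_{l\geq1}|u^l|\leq|u|_1/\sqrt m$ and $\sqrt D\,|u^0|/2\leq2\sqrt D\sum_{l\geq1}|u^l|$. Hence $|u|\leq5|u|_1/\sqrt m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:general}: separability]
Let $k\leq(1-\varepsilon)k_*$. Choose $0<\delta<1/4$ so that $\kappa=1/((1+\delta)(1-\varepsilon))$ satisfies $\kappa(1-2\delta)^2>1$. Let $\Omega=\{x:|K(x,x)/D-1|\leq\delta/2\}$. By (B), the event $\mathcal E=\{X\cup Y\subset\Omega\}$ holds w.h.p. On $\mathcal E$ we have $|K|\leq2D$ for all pairs of sample points.

Fix $x\in\Omega$ and put $\xi(y)=D^{-1}K(x,y)\one_{\{|K(x,y)|\leq2D\}}$. By (\ref{eq:kernel}) and (\ref{eq:Kmoments}), $\E\xi^2\leq(1+\delta)/D$ and $|\E\xi|\leq\E_y|K(x,y)/D|^3\leq CD^{-3/2}$. For $|\lambda|\leq2\kappa L$, Taylor's formula, the Cauchy--Schwarz inequality and (\ref{eq:expmoment}) give
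\[
\E e^{\lambda\xi}\leq1+\frac{(1+\delta)\lambda^2}{2D}+CL^3D^{-3/2}.
\]
Hence a sum $S$ of at most $k$ independent copies of $\xi$ satisfies
\begin{equation}\label{eq:mgf}
\ln\E e^{\lambda S}\leq\frac{\lambda^2}{4\kappa L}+o(L).
\end{equation}

Let $v\in\Real^{k+M}$ have coordinates $(1-\delta-h(y_i))_+$ and $(h(x_j)-1+2\delta)_+$. On $\mathcal E$, $h(x_j)$ is a sum $S$ as above with $x=x_j$, and $h(y_i)\geq1-\delta/2+S$ for such a sum with $x=y_i$. Apply (\ref{eq:mgf}) with $\lambda=2\kappa(1-2\delta)L$ and $\lambda=-\kappa\delta L$, respectively. Since $t_+^2+\one_{\{t>0\}}\leq2e^{|\lambda|t}$ for $|\lambda|\geq1$,
\[
\E\big[(|v|^2+\#\operatorname{supp}v)\one_{\mathcal E}\big]\leq2Me^{-\kappa(1-2\delta)^2L+o(L)}+2ke^{-\kappa\delta^2L/4+o(L)}\leq De^{-cL}.
\]
If $L/\ln D\to\infty$, then w.h.p.\ $v=0$. This proves the last claim of the theorem.

In general, w.h.p.\ $|v|^2\leq De^{-cL/2}$. Suppose the sets are not separable. By Proposition~\ref{prop:hull}, $\sum a_i\psi(y_i)=\sum b_j\psi(x_j)$ for some probability vectors $a,b$. Then $\sum a_ih(y_i)=\sum b_jh(x_j)$. With $u=(a,-b)$, the definition of $v$ and Lemma~\ref{lem:spread} give
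\[
\delta\leq\sum_l|u_l|v_l\leq|u|\,|v|\leq CL^\beta e^{-cL/4}\to0,
\]
a contradiction.
\end{proof}

We turn to the converse. For a constant $a>1$ and a function $w$, put
\[
\overline\psi=\frac1k\sum_{i=1}^k\psi(y_i),\qquad\Delta(w)=\left|\int\Psi w\,d\mu-(1,a\overline\psi)\right| .
\]
If $w\geq0$ and $\Delta(w)$ is small, then $w$ is nearly a probability density, and its mean feature vector lies slightly beyond that of the errors.

\begin{lemma}\label{lem:witness}
Let $L\to\infty$ and $\ln B_p=o(L)$ for each fixed $p\geq2$. Let $a>1$, $r>1$ and $\rho<1$ be constants. Suppose that a function $w\geq0$, depending on $Y$, satisfies $\|w\|_r\leq e^{(1-1/r)\rho L}$ w.h.p., and that $B_4^2\Delta(w)\to0$ in probability. Then w.h.p.\ $Y$ and $X$ are not separable.
\end{lemma}

\begin{proof}
For a class of sets of VC dimension $V\leq M$ and $\epsilon\geq8/M$, the probability that some set of measure at least $\epsilon$ misses $X$ is at most $2(2eM/V)^V2^{-\epsilon M/2}$ \citep{BEHW1989}. Take $V=D+1$ and $\epsilon=10Le^{-L}$. Then w.h.p.
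\begin{equation}\label{eq:net}
\mu\big(f>\max\nolimits_Xf\big)\leq10Le^{-L}\qquad\text{for all }f\in\F .
\end{equation}

Suppose $f$ separates the sets. We may assume $\E f=0$ and $\|f\|_2=1$. Put $t=\max_Xf$ and $b=B_4^{-2}/4$. H\"older's inequality gives $\E|f|\geq4b$, so $2b\leq\E f_+\leq b+\mu(f>b)^{1/2}$. Thus $\mu(f>b)\geq b^2=e^{-o(L)}$, and (\ref{eq:net}) implies $t>b$.

Since $f(y_i)>t$ for all $i$,
\[
at\leq\int fw\,d\mu+\Delta(w)\leq t(1+\Delta(w))+\Delta(w)+\int_{\{f>t\}}fw\,d\mu .
\]
The last integral is at most $B_p\|w\|_r\,\mu(f>t)^{1-1/r-1/p}$. For a large fixed $p$ this is at most $e^{-cL}=o(b)$. Dividing by $t>b$, we obtain $a\leq1+o(1)$ w.h.p., a contradiction.
\end{proof}

The function $w$ is built as follows. Let $k=\lceil(1+\varepsilon)k_*\rceil$, $1<a<2$ and $\tau=a/k$. Let $\Omega$ be a set on which $K(x,x)\leq2D$. For $x\in\Omega$, let $J(x,\cdot)$ be the function $K(x,\cdot)\one_{\{|K(x,\cdot)|\leq k/8\}}$ minus its mean. For $x\notin\Omega$, let $J(x,\cdot)=0$. Then $|\tau J|\leq1/2$. Define
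\begin{equation}\label{eq:w}
w(x)=\prod_{i=1}^k\big(1+\tau J(x,y_i)\big)>0,\qquad w_1(x)=1+\tau\sum_{i=1}^kJ(x,y_i),
\end{equation}
and
\[
G(x,x')=\E_yJ(x,y)J(x',y),\qquad\Phi(u)=(1+\tau^2u)^k-1-k\tau^2u,\qquad\Lambda=\frac{k\tau^2D}2\leq\frac{a^2L}{1+\varepsilon}.
\]
The linear part $w_1$ has the required moments but changes sign. The remaining terms of the product make $w$ positive, and we shall see that they are almost orthogonal to $\F$. Below, $\E_Y$ is the expectation over the errors.

\begin{lemma}\label{lem:product}
Assume $L\to\infty$, $L^3\leq D$ and $B_{20}^{20}L=o(\sqrt D)$. Then:
\begin{itemize}
\item[{\rm(i)}] $|G-K|\leq1$ on $\Omega\times\Omega$, and $G=0$ elsewhere;
\item[{\rm(ii)}] $\E_Y\Delta(w_1)^2\leq(4/k)\big(1+B_4^4D\,\mu(\Omega^c)^{1/2}\big)$;
\item[{\rm(iii)}] $\E_Y[(w-w_1)(x)\,(w-w_1)(x')]=\Phi(G(x,x'))$;
\item[{\rm(iv)}] uniformly in $x,x'\in\Omega$ and $s,s'\in[0,2]$,
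\[
\ln\E_Y\big[w(x)^sw(x')^{s'}\big]\leq\frac\Lambda D\big[s(s-1)K(x,x)+s'(s'-1)K(x',x')+2ss'K(x,x')\big]+o(L).
\]
\end{itemize}
\end{lemma}

\begin{proof}
We have $D/k^2\leq4L^2/D\leq4D^{-1/3}$. So for $x\in\Omega$,
\[
\E_y(K(x,y)-J(x,y))^2\leq(8/k)^{18}\,\E_yK(x,y)^{20}\leq CB_{20}^{20}D^{-2}.
\]
With (\ref{eq:kernel}) and the Cauchy--Schwarz inequality, this gives (i).

If $J$ is replaced by $K$ in $w_1$, then $\Delta(w_1)=0$. The vectors $\int\Psi(x)(J-K)(x,y_i)\,d\mu(x)$ are independent and centred. By Bessel's inequality, $\E_Y\Delta(w_1)^2\leq k\tau^2\,\E(J-K)^2$. The points $x\in\Omega$ contribute at most $1$ to the last expectation. By (\ref{eq:Kmoments}), the other points contribute at most $B_4^4D\mu(\Omega^c)^{1/2}$. This is (ii).

The difference $w-w_1$ is the sum of the products $\prod_{i\in S}\tau J(x,y_i)$ over sets $S$ of at least two indices. Products over different sets are uncorrelated. This gives (iii).

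By Taylor's formula, $\E_y(1+\tau J(x,y))^s(1+\tau J(x',y))^{s'}$ equals
\[
1+\frac{\tau^2}2\big[s(s-1)G(x,x)+s'(s'-1)G(x',x')+2ss'G(x,x')\big]+O(\tau^3B_3^3D^{3/2}).
\]
Raise this to the power $k$, and use (i) and $k\tau^3B_3^3D^{3/2}\leq CB_3^3L^2/\sqrt D=o(L)$. This gives (iv).
\end{proof}

We shall combine (iii) with the following identity, valid for any bounded random function $R$:
\begin{equation}\label{eq:second}
\E_Y\left|\int\Psi R\,d\mu\right|^2=\iint(1+K(x,x'))\,\E_Y[R(x)R(x')]\,d\mu(x)\,d\mu(x').
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:general}: non-separability]
Choose $a\in(1,2)$ and $\delta\in(0,1)$ with $\rho_0=a^2(1+\delta)^2/(1+\varepsilon)<1$. Let $\Omega=\{x:K(x,x)\leq(1+\delta)D\}$. By (B), $\mu(\Omega^c)\leq1/D$. Lemma~\ref{lem:product} applies because $L=o(D^{1/3})$.

Take $r=1+\delta$. Outside $\Omega$ we have $w=1$, so (iv) with $s=r$, $s'=0$ gives $\E_Y\|w\|_r^r\leq e^{\delta\rho_0L+o(L)}$. By Markov's inequality, the norm condition of Lemma~\ref{lem:witness} holds for any $\rho\in(\rho_0,1)$.

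By (ii), $\E_Y\Delta(w_1)^2\leq CL/\sqrt D\to0$. It remains to estimate (\ref{eq:second}) for $R=w-w_1$. Since $k\tau^2\leq8L/D$,
\[
\left|\Phi(u)-\binom k2\tau^4u^2\right|\leq C(L/D)^3|u|^3e^{8L|u|/D}.
\]
On $\Omega\times\Omega$ we have $|K|\leq2D$ and $(1+K)G^2=K^3+O(1+K^2)$. The complement of $\Omega\times\Omega$ contributes at most $CD^{3/2}\mu(\Omega^c)^{1/2}\leq CD$ to $\E|K|^3$. Hence $\E[(1+K)G^2]\leq\E K^3+CD$. By (\ref{eq:Kmoments}), (\ref{eq:expmoment}) and the Cauchy--Schwarz inequality, $\E[|1+K|\,|G|^3e^{8L|G|/D}]\leq CD^2$. Therefore
\[
\E_Y\left|\int\Psi R\,d\mu\right|^2=\E[(1+K)\Phi(G)]\leq\frac{CL^2}{D^{1/\beta}}+\frac{CL^3}D\to0 .
\]
Thus $\Delta(w)\to0$ in probability, and Lemma~\ref{lem:witness} completes the proof.
\end{proof}

\subsection{Algebraic Classifiers}

By a {\em bounded product distribution} we mean one with independent non-constant coordinates whose orthonormal polynomials of degrees $1,\dots,d$ are bounded on the support by a constant independent of $n$. For example, the coordinates may be independent copies of any non-constant bounded random variable. This includes the equidistributions in the unit cube and on its vertices.

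\begin{theorem}\label{th:product}
Let $\mu$ be the equidistribution in $\mathbb{B}_n$ or on $\mathbb{S}^{n-1}$, the standard Gaussian distribution, or a bounded product distribution. Let $d\geq3$ be fixed, $M/n^d\to\infty$ and $\ln M=o(n)$. Then all conclusions of Theorem~\ref{th:general} hold for algebraic classifiers of degree $d$, with $D=(1+o(1))n^d/d!$. For $d=2$ they hold if $M/n^2\to\infty$ and $\ln M=o(\sqrt n)$.
\end{theorem}

\begin{proof}
We apply Theorem~\ref{th:general} with $\beta=d/2$ for $d\geq3$, and with $\beta=2$ for $d=2$. It suffices to check that $B_p\leq Cp^{d/2}$, that the probability in (B) is at most $e^{-cn}$, and that $\E K^3=O(n^4)$ when $d=3$.

{\em Product distributions.} Let $\phi_{j,l}$ be the orthonormal polynomial of degree $l$ of the $j$th coordinate, when it exists. The products $\prod_j\phi_{j,l_j}$ with $\sum l_j\leq d$ form an orthonormal basis of $\F$. All but $O(n^{d-1})$ of them are products of $d$ distinct functions $\phi_{j,1}$. Hence
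\[
K(x,x)=\frac1{d!}\Big(\sum_j\phi_{j,1}(x)^2\Big)^d+O(n^{d-1}),
\]
and Hoeffding's inequality gives (B).

Martingale differences $\zeta_j$ satisfy $\|\sum\zeta_j\|_p^2\leq(p-1)\sum\|\zeta_j\|_p^2$ for $p\geq2$ \citep{Rio2009}. Write $f-\E f=\sum_j\zeta_j$ with $\zeta_j=\sum_{l\geq1}\phi_{j,l}f_{j,l}$, where $f_{j,l}$ is a polynomial of degree less than $d$ in the first $j-1$ coordinates. Since $\sum_{j,l}\|f_{j,l}\|_2^2\leq\|f\|_2^2$, induction on $d$ gives $B_p\leq Cp^{d/2}$.

Finally, $\E K^3=\sum_{i,j,l}(\E\psi_i\psi_j\psi_l)^2$. A term vanishes if some coordinate occurs in exactly one of its three factors. For $d=3$, a nonzero term therefore involves at most four coordinates. There are $O(n^4)$ such terms, and each is bounded.

{\em Rotation-invariant distributions.} The hypercontractive bound
\begin{equation}\label{eq:hyper}
B_p\leq(p-1)^{d/2}\qquad(p\geq2)
\end{equation}
holds for the Gaussian distribution and the Boolean cube \citep{ODonnell2014}, and for the sphere \citep{Beckner1992}. It also holds for the ball, because the equidistribution in $\mathbb{B}_n$ is a coordinate projection of that on $\mathbb{S}^{n+1}$.

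On the sphere, $K(x,x)=D$ by symmetry. In the Gaussian case, by Mehler's formula, $1+K(x,x)$ is the sum of the coefficients of $t^0,\dots,t^d$ in $(1-t^2)^{-n/2}\exp(t|x|^2/(1+t))$. It equals $|x|^{2d}/d!+O((n+|x|^2)^{d-1})$, and the concentration of $|x|^2$ gives (B). For the ball, use the last formula in (\ref{eq:kernel}). Comparison with all polynomials of degree at most $d$ on $\mathbb{S}^{n+1}$ gives $K(x,x)\leq(1+o(1))D$. Comparison with the homogeneous harmonic polynomials of degree $d$ in $\Real^n$ gives $K(x,x)\geq(1-o(1))D|x|^{2d}$. Since $\Prob(|x|\leq r)=r^n$, (B) follows.

For $d=3$, write $K=K_{\rm o}+K_{\rm e}$, the kernels of the odd and of the centred even polynomials. Their ranks are $O(n^3)$ and $O(n^2)$, and $\E K_{\rm o}^3=0$ by symmetry. H\"older's inequality and (\ref{eq:Kmoments}) for these two kernels give $\E K^3=O(n^4)$.
\end{proof}

Solving for $M$ and using monotonicity, we obtain the exponential form usual for stochastic separation theorems. The exponent is half the VC dimension per error.

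\begin{col}\label{col:M}
Let $\mu$ be as in Theorem~\ref{th:product}, $d\geq3$, $k/n^{d-1}\to\infty$ and $k=o(n^d)$. Then w.h.p.\ the errors are separable from the correct samples by a polynomial of degree at most $d$ if $M\leq De^{(1-\varepsilon)D/(2k)}$, and are not separable if $M\geq De^{(1+\varepsilon)D/(2k)}$.
\end{col}

\begin{rem}
To see the scale of the asymptotic formula, take $n=100$ and $M=10^{12}$. For linear classifiers it gives $k_*\approx2$. For cubic classifiers in the ball, $D=176{,}850$ and $k_*\approx5{,}700$.
\end{rem}

Neither independence of the coordinates nor symmetry is necessary.

\begin{theorem}\label{th:logconcave}
Let $\mu$ be any distribution in $\Real^n$ with a log-concave density. Let $d\geq2$ be fixed, $M/n^d\to\infty$ and $\ln M=o(n^{1/(16d)})$. Then all conclusions of Theorem~\ref{th:general} hold for algebraic classifiers of degree $d$, with $D+1=\binom{n+d}d$.
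\end{theorem}

\begin{proof}
The family $\F$ is affine invariant, so we may assume that $\mu$ has mean zero and identity covariance. We use three known facts.
\begin{itemize}
\item A polynomial $f$ of degree at most $l$ satisfies $\|f\|_p\leq(Cp)^l\|f\|_1$ for $p\geq1$ \citep{CW2001}.
\item The Poincar\'e inequality $\operatorname{Var}f\leq C_P\E|\nabla f|^2$ holds with $C_P\leq C\ln n$ \citep{Klartag2023}.
\item There is a matrix field $\Theta$ with $\E\|\Theta\|_{\rm HS}^2\leq C_Pn$ such that $\E(y,\varphi(y))=\E\langle\Theta(y),\nabla\varphi(y)\rangle_{\rm HS}$ for all polynomial vector fields $\varphi$ \citep{CFP2019}. In particular, $\E\operatorname{tr}\Theta=n$.
\end{itemize}
The first fact gives (A) with $\beta=d$. It remains to prove (B).

Let $W=(x,y)/\sqrt n$. Each moment of $W$ is bounded, by the first fact. For a fixed integer $m\geq1$, the choice $\varphi(y)=W^mx/\sqrt n$ gives
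\[
\E W^{m+1}=m\,\E\big[W^{m-1}(x,\Theta(y)x)/n\big].
\]
By the Poincar\'e inequality in $x$, $\E[(x,\Theta x)-\operatorname{tr}\Theta]^2\leq4C_P^2n$. For $m\geq2$, Bessel's inequality shows that $U(y)=\E_xW^{m-1}$ satisfies $|\nabla U|^2\leq m^2\E_xW^{2m-4}/n$; for $m=1$, $U$ is constant. So $\operatorname{Var}U\leq CC_P/n$, while $\operatorname{Var}(\operatorname{tr}\Theta/n)\leq C_P$. Together these estimates give
\[
\E W^{m+1}=m\,\E W^{m-1}+O(n^{-1/2}\ln n).
\]
Also $\E W=0$. The moments of $W$ are therefore Gaussian up to $O(n^{-1/2}\ln n)$. In particular, the monic Hermite polynomial $\mathrm{He}_d$ satisfies $\E\,\mathrm{He}_d(W)^2=d!+O(n^{-1/4})$.

Put $f_x(y)=\mathrm{He}_d((x,y)/\sqrt n)$. By (\ref{eq:kernel}), $f_x(x)^2\leq(1+K(x,x))\|f_x\|_2^2$. H\"older's inequality gives
\[
\E|f_x(x)|^{2/3}\leq\big(\E\sqrt{1+K(x,x)}\big)^{2/3}\big(\E\,\mathrm{He}_d(W)^2\big)^{1/3}.
\]
Since $\operatorname{Var}|x|^2\leq4C_Pn$, we have $|x|^2\geq n-n^{3/4}$ with probability $1-O(n^{-1/4})$. On this event $f_x(x)\geq n^{d/2}(1-O(n^{-1/4}))$. It follows that $Z=(1+K(x,x))/(D+1)$ satisfies $\E\sqrt Z\geq1-O(n^{-1/4})$.

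As $\E Z=1$, we get $\E(\sqrt Z-1)^2=O(n^{-1/4})$, and so $\E|Z-1|=O(n^{-1/8})$. But $Z-1$ is a polynomial of degree at most $2d$. The first fact and Markov's inequality now give $\Prob(|Z-1|>\delta)\leq\exp(-cn^{1/(16d)})$ for each fixed $\delta>0$. This proves (B).
\end{proof}

\subsection{Exponentially Large Samples}

For normalised data the law extends, with the same constant, to $M=e^{\alpha n}$. For $0\leq q\leq1$ put
\[
I(q)=-\tfrac12\ln(1-q^2)\quad\text{(sphere)},\qquad I(q)=\tfrac{1+q}2\ln(1+q)+\tfrac{1-q}2\ln(1-q)\quad\text{(Boolean cube)}.
\]
Let $g(t)=1-(1-t)_+^2$ for $t\geq0$, and define
\[
\alpha_d=\inf_{0<q\leq1}\frac{I(q)}{g(q^d)},\qquad\alpha_\infty=I(1).
\]
Since $I(q)\geq q^2/2$ and $g(t)\leq\min(2t,1)$, the numbers $\alpha_d$, $d\geq2$, are at least $1/4$ and increase to $\alpha_\infty$. On the sphere $\alpha_5\approx0.92$ and $\alpha_\infty=\infty$. On the cube $\alpha_5\approx0.59$ and $\alpha_\infty=\ln2$.

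\begin{theorem}\label{th:exp}
Let $\mu$ be the equidistribution on the sphere or on the Boolean cube, and let $n^{-1}\ln M\to\alpha>0$. Assume that either $d\geq5$ is fixed and $\alpha<\alpha_d$, or $d\to\infty$, $d=o(n)$ and $\alpha<\alpha_\infty$. Then the separation law holds for algebraic classifiers of degree $d$. For fixed $d\geq5$ it also holds in the ball, with the same $\alpha_d$ as on the sphere.
\end{theorem}

\begin{proof}
In this proof $C$ does not depend on $d$. We write $\alpha_*$ for $\alpha_d$ or $\alpha_\infty$, according to the case. Let $H$ be the kernel of the spherical harmonics of degree exactly $d$ or, on the cube, of the multilinear monomials of degree $d$. Let $D_1$ be its rank. As $d=o(n)$, we have $D_1/D\to1$ and $\ln D=o(n)$, so $L/n\to\alpha$. By symmetry, $K(x,x)=D$, $H(x,x)=D_1$ and $|K-H|\leq D-D_1=o(D)$.

{\em Step 1: estimates of the kernel.} We have $D\geq\binom nd\geq(n/d)^d$, and $(C^2d/n)^{d/2}$ decreases in $d$ for $d\leq n/(eC^2)$. Since $d\geq5$, for every constant $C$,
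\begin{equation}\label{eq:small}
C^dn^2/\sqrt D\to0 .
\end{equation}
Let $f\in\F$ with $\|f\|_2^2\leq D$. Expanding the exponential and using (\ref{eq:hyper}), we get $\E\exp\big(\frac d{4e}|f/\sqrt D|^{2/d}\big)\leq C^d$. Also $d|f/\sqrt D|^{2/d}\geq n|f/D|^{2/d}$, and $t\leq\sqrt{t_0}\,t^{2/d}$ for $0\leq t\leq t_0\leq1$. So for each $A>0$ and all sufficiently small $t_0>0$,
\begin{equation}\label{eq:bulk}
\E\left[e^{An|f|/D}\one_{\{|f|\leq t_0D\}}\right]\leq C^d .
\end{equation}

Next let $q=(x,y)$. On the sphere, $H(x,y)/D_1=\E(q+\mathrm{i}\sqrt{1-q^2}\,U)^d$, where $U$ is a coordinate of a random point of $\mathbb{S}^{n-2}$ (Laplace's formula). On the cube, $H(x,y)/D_1=\E(-1)^N$, where $N$ counts the disagreements of $x$ and $y$ in a random set of $d$ coordinates. For fixed $d$, both expressions equal $q^d+o(1)$, uniformly in $q$.

For $d\to\infty$, both tend to zero uniformly on $|q|\leq q_0$, for each $q_0<1$. On the sphere the modulus is at most $\Prob(U^2>1/2)+((1+q^2)/2)^{d/2}$. On the cube $N$ is hypergeometric, hence unimodal, and its variance is of order $d$. So $|\E(-1)^N|\leq2\max_j\Prob(N=j)\to0$.

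The standard bounds for spherical caps and binomial tails give $\Prob(|q|\geq s)\leq2e^{-(n-1)I(s)}$. Thus $\Prob(|K|\geq tD)\leq e^{-\alpha'ng(t)}$ for all fixed $t\in(0,1]$ and $\alpha'<\alpha_*$. Dividing $[t_0,1]$ into finitely many short intervals, we obtain, for all fixed $\alpha'<\alpha_*$ and $t_0>0$,
\begin{equation}\label{eq:spike}
\E_y\left[e^{\alpha'ng(|K(x,y)|/D)}\one_{\{|K(x,y)|>t_0D\}}\right]\leq e^{-cn}.
\end{equation}
The left side does not depend on $x$. The same estimate holds for $H$.

{\em Step 2: separability.} Let $k=\lfloor(1-\varepsilon)k_*\rfloor$, and let $h$ be the discriminant (\ref{eq:Fisher}) with $H$ in place of $K$. Choose $1<\kappa\leq1/(1-\varepsilon)$ with $\kappa\alpha<\alpha_*$. Choose $\delta>0$ with $1/\delta$ an integer and $\kappa(1-15\delta)>1$. Take $t_0$ from (\ref{eq:bulk}) with $A=5\kappa\alpha$. For fixed $x$, put $t_i=H(x,y_i)/D$ and
\[
S=\sum_{i:\,|t_i|\leq t_0}t_i,\qquad T=\sum_{i:\,|t_i|>t_0}g(|t_i|).
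\]
Let $|\lambda|\leq2\kappa L$. We argue as for (\ref{eq:mgf}), using (\ref{eq:hyper}) and (\ref{eq:bulk}) for $|t_i|\leq t_0$ and (\ref{eq:spike}) for $|t_i|>t_0$. This gives
\begin{equation}\label{eq:joint}
\E_Ye^{\lambda S+\kappa LT}\leq\Big(1+\frac{\lambda^2}{2D}+C^dn^3D^{-3/2}+e^{-cn}\Big)^k\leq\exp\Big(\frac{\lambda^2}{4\kappa L}+o(1)\Big),
\end{equation}
where the last step uses (\ref{eq:small}), $k\leq CD/n$ and $k=e^{o(n)}$.

Suppose $h(x)>1-2\delta$. Let $s$ be the largest element of $\{0,\delta,2\delta,\dots,1\}$ not exceeding $S_+$. The function $g$ is nondecreasing and subadditive. If $s<1$, the $|t_i|$ that exceed $t_0$ add up to more than $1-s-3\delta$, so $T\geq1-(s+3\delta)^2$. If $s=1$, this inequality is trivial. Also $sS\geq s^2$. By (\ref{eq:joint}) with $\lambda=2\kappa Ls$, these two inequalities hold together, for a given $s$, with probability at most
\[
\exp\big(-\kappa L\,[1+s^2-(s+3\delta)^2]+o(1)\big)\leq2e^{-\kappa(1-15\delta)L}=o(1/M).
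\]
So w.h.p.\ $\max_Xh\leq1-2\delta$.

By (\ref{eq:spike}), w.h.p.\ $|H(y_i,y_l)|\leq t_0D$ for all $i\neq l$. Then $h(y_i)=D_1/D+S$, where $S$ is formed at $x=y_i$ from the other errors. By (\ref{eq:joint}) with $\lambda=-\kappa\delta L$, $\Prob(S<-\delta/2)\leq e^{-cn}$. So w.h.p.\ $\min_Yh\geq1-\delta$.

{\em Step 3: non-separability.} Let $k=\lceil(1+\varepsilon)k_*\rceil$. Choose $a\in(1,2)$ and $\eta\in(0,1)$ with $(1+\eta)a^2<1+\varepsilon$. Define $w$ by (\ref{eq:w}), with $\Omega$ the whole sphere or cube. Lemma~\ref{lem:product} applies by (\ref{eq:hyper}) and (\ref{eq:small}), and $\Lambda\geq cn$. Put
\[
w_{\max}=e^{(1+\eta)\Lambda},\qquad\widetilde w=w\one_{\{w\leq w_{\max}\}},\qquad R=\widetilde w-w_1 .
\]
We estimate (\ref{eq:second}). Write $t=|K(x,x')|/D$. Take $t_0\leq\eta^2/24$ so small that (\ref{eq:bulk}) holds with $A=17\alpha$. Note that $\E_Yw=1$, $|w_1|\leq k=e^{o(n)}$ and $|1+K|\leq e^{o(n)}$.

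Let $t>t_0$. With $s=1/(1+t)$ we have $\widetilde w\leq w_{\max}^{1-s}w^s$. By Lemma~\ref{lem:product}(iv),
\[
\ln\E_Y[\widetilde w(x)\widetilde w(x')]\leq\Lambda\big[2(1+\eta)(1-s)+2s(s-1)+2s^2t\big]+o(n)=(1+\eta)\Lambda\frac{2t}{1+t}+o(n).
\]
Since $(1+\eta)\Lambda\leq L$ and $2t/(1+t)\leq g(t)$ on $[0,1]$, we get $|\E_Y[R(x)R(x')]|\leq e^{Lg(t)+o(n)}$. By (\ref{eq:spike}), these pairs contribute at most $e^{-cn}$ to (\ref{eq:second}).

Let $t\leq t_0$. We have $0\leq w-\widetilde w\leq w_{\max}^{-\eta/2}w^{1+\eta/2}$. For $s'\in\{0,1\}$, Lemma~\ref{lem:product}(iv) gives
\[
\E_Y\big[(w-\widetilde w)(x)\,w(x')^{s'}\big]\leq\exp\big(\Lambda(3t_0-\eta^2/4)+o(n)\big)\leq e^{-cn}.
\]
By (iii), it follows that $\E_Y[R(x)R(x')]=\Phi(G(x,x'))+O(e^{-cn})$. Now $|\Phi(u)|\leq C(L/D)^2u^2e^{8L|u|/D}$. By (i), (\ref{eq:hyper}), (\ref{eq:bulk}) and the Cauchy--Schwarz inequality, these pairs contribute at most $C^dn^2/\sqrt D+e^{-cn}$.

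Adding the estimate (ii), we obtain $\E_Y\Delta(\widetilde w)^2\leq C^dn^2/\sqrt D+e^{-cn}$. As $B_4^4\leq9^d$ and $d=o(n)$, (\ref{eq:small}) shows that $B_4^2\Delta(\widetilde w)\to0$ in probability. In particular, w.h.p.\ $\int\widetilde w\,d\mu\leq2$, and so $\|\widetilde w\|_2^2\leq2w_{\max}\leq e^{\rho L}$ for a constant $\rho<1$. Lemma~\ref{lem:witness} with $r=2$ shows that w.h.p.\ the sets are not separable.

{\em Step 4: the ball.} For fixed $d$, the values of $D$ for $\mathbb{S}^{n-1}$, $\mathbb{B}_n$ and $\mathbb{S}^{n+1}$ are asymptotically equal. A sample from $\mathbb{B}_n$ is the projection of a sample from $\mathbb{S}^{n+1}$, so non-separability follows from Step~3. For separability, apply Step~2 to the normalised points and extend $h$ to a homogeneous polynomial of degree $d$. Then $\max_Xh\leq1-2\delta$ and $\min_Yh\geq(1-\delta)\min_i|y_i|^d$. The last minimum tends to $1$ in probability, because $k=e^{o(n)}$.
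\end{proof}

The theorem determines, to within one, the degree needed for a given number of errors.

\begin{col}
On the Boolean cube, let $M=\lfloor2^{\gamma n}\rfloor$ with fixed $0<\gamma<1$, $\ln k/\ln n\to\infty$ and $\ln k=o(n)$. Let $d_0$ be the least integer with $\sum_{j=1}^{d_0}\binom nj\geq k\ln M$. Then w.h.p.\ the least degree of a polynomial separating $Y$ from $X$ is $d_0$ or $d_0+1$.
\end{col}

Indeed, $d_0\to\infty$ and $d_0=o(n)$. In degree $d_0-1$ we have $k\geq(2-o(1))k_*$, and in degree $d_0+1$ we have $k=o(k_*)$.

\begin{rem}\label{rem:limit}
The value $\alpha_\infty=\ln2$ for the cube is optimal. If $M/2^n\to\infty$, then w.h.p.\ $y_1$ occurs among the correct samples, and no classifier separates even one error. Thus the prediction about VC dimension cannot be read as saying that one error is always separable from $e^{cD}$ points. On the cube, the excess of $D$ over $n$ can only be used to correct more errors.
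\end{rem}

\section{Conclusion}

Polynomial features are strongly dependent: $D$ of them are functions of only $n$ coordinates, and many of their linear combinations are far from Gaussian. Nevertheless, they separate asymptotically as many random errors as $D$ independent Gaussian features would. In this sense the VC dimension does replace the data dimension, as \cite{GT2017} expected. The following cases are not settled here:
\begin{itemize}
\item quadratic classifiers with $\ln M$ of order $\sqrt n$ or larger, and degrees $3$ and $4$ with $\ln M$ of order $n$;
\item the threshold for fixed $d$ when $\alpha\geq\alpha_d$, and the full range of $M$ for general log-concave distributions;
\item families that are not linear in their parameters, such as neural cascades.
\end{itemize}

For the design of AI correctors, the theorems fix the price of an error. To stay silent on $M$ correct samples, an algebraic corrector needs about $2\ln(M/D)$ coefficients for each independent error, and this number is enough. When $M$ is superpolynomial in $D$, the optimum is reached by the discriminant (\ref{eq:Fisher}) or, in Theorem~\ref{th:exp}, by its component of top degree. Given the kernel, this discriminant adds one term for each new error and does not use the correct samples. In that regime, iterative training of a polynomial of the same degree on all the data cannot increase the number of corrected errors by any fixed factor greater than one.

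\end{document}
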